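# A smoothness-free neural network significance test for bounded regression with independent errors and overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network tests for the significance of covariates are motivated by universal approximation, but their known guarantees require a rate of approximation or estimation. We show that no rate is needed if the regression function is bounded, the errors are independent of the covariates, and the design satisfies an overlap condition, such as having a density bounded above and below on a known compact set. Given the bound and the overlap condition, our test controls the type I error at every sample size, for every measurable regression function, error distribution and fitting algorithm. It is consistent whenever the fit is consistent. For consistent fits, a version that does not use the two constants has both error probabilities tending to zero. Under bounded density ratios and bounded error variance, the minimax separation from norm-bounded network alternatives on a cube has order $\log\log n/\log n$. Any test that detects smaller alternatives around a dense set of Gaussian null models has a type I error with upper limit one at a generic continuous null. Finally, no pointwise valid and consistent test exists if any one of the three assumptions is dropped.

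*Keywords:* Conditional independence; Neural network sieve; Overlap; Minimax testing

## 1. Introduction

Neural networks can approximate every continuous function on a compact set. It is therefore natural to hope that they can test the significance of covariates without any assumption on how the other covariates act. Shen et al. (2021) formulated the problem in this generality. In the model

$$
Y=f_0(\boldsymbol X)+\epsilon,\qquad \boldsymbol X=(\boldsymbol Z,\boldsymbol W)\in\mathcal X\subset\mathbb R^{d-p}\times\mathbb R^p,
$$

with $\mathcal X$ compact, $f_0$ continuous and $\epsilon$ independent of $\boldsymbol X$, they asked for a test of

$$
H_0:\ f_0(\boldsymbol X)=g(\boldsymbol Z)\ \text{ almost surely, for some function } g. \tag{1}
$$

Their statistic compares the training errors of two sieve estimators. Its normal limit is derived under an approximation error of order $o(n^{-1/4})$, which continuity does not provide.

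Other tests have restrictions of a similar kind. Horel and Giesecke (2020) and Shen et al. (2022) assume more than $d/2$ derivatives. Williamson et al. (2023), Dai et al. (2024) and Lundborg et al. (2024) allow general learners but require them to converge at specified rates. Neykov et al. (2021) and Kim et al. (2022) assume that conditional distributions vary smoothly with $\boldsymbol Z$. The tests of Candès et al. (2018) and Berrett et al. (2020) leave $f_0$ unrestricted, but need the law of $\boldsymbol W$ given $\boldsymbol Z$, exactly or up to a vanishing error. Some restriction is unavoidable: Shah and Peters (2020) proved that a conditional independence test that is valid for all absolutely continuous distributions has no power. Pointwise versions of this hardness are studied by Sutherland (2026).

The goal of this paper is to determine whether (1) can be tested with no smoothness of either $f_0$ or the design. We use three conditions:

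- **(C1)** $f_0$ is measurable and $|f_0|\le B$.
- **(C2)** $\epsilon$ is independent of $\boldsymbol X$.
- **(C3)** The design has overlap, in the sense of Definition 1 below.

The first two are already part of the model of Shen et al. (2021). The third holds, for instance, when the design density is bounded above and away from zero on a known compact set.

Under these conditions the problem can be solved. With known constants in (C1) and (C3), we obtain a test that is valid at every sample size and is consistent whenever the fitted network is consistent (Theorem 3). The constants are not needed for asymptotic validity and consistency (Theorem 4 and Corollary 5). The price of making no smoothness assumption is a detection boundary of order $\log\log n/\log n$, which our test attains under bounded density ratios, bounded error variance and a polynomial learning rate on the alternatives (Theorem 6). This price cannot be avoided by asking only for pointwise asymptotic validity (Theorem 7), and none of the three conditions can be dropped (Theorem 9).

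The idea is as follows. A rapidly oscillating $g(\boldsymbol Z)$ acts like an unobserved confounder, and it can imitate an effect of $\boldsymbol W$ on the mean of $Y$. A real effect does more, because it translates the whole distribution of $Y$. To imitate a translation, a bounded confounder would have to move the endpoints of its support, and overlap forbids this. The error hides these endpoints from view, but (C2) allows us to cancel the error from the characteristic functions.

The closest earlier idea comes from sensitivity analysis. There, extreme responses are used to separate an additive effect from a bounded bias in treatment assignment (Rosenbaum, 2010; Howard and Pimentel, 2021). That mechanism detects arbitrarily small effects for light-tailed errors such as the normal, but not for errors such as the Laplace. Ours applies to every error distribution. We also borrow the comparison of residuals before and after resampling a covariate from Breiman (2001). The lower bounds combine three known devices: hiding a latent variable in a rough function (Ritov and Bickel, 1990; Robins and Ritov, 1997; Shah and Peters, 2020), moment matching by Gauss quadrature (Wu and Yang, 2020), and topological arguments about testability (Dembo and Peres, 1994).

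Section 2 introduces overlap and recalls the consistency of network sieves. Section 3 constructs the test and gives its properties. Section 4 shows that the conditions and the rate cannot be improved, and Section 5 concludes. All proofs are in Appendix A.

*Notations:* There are $2n$ i.i.d. observations, and tests may be randomized. The law of $\boldsymbol X$ is $P$. For a law or random variable $\nu$, the characteristic function is $\varphi_\nu$ and the moment generating function is $M_\nu$. For a closed set $F\subset\mathbb R$, let $F^\delta=\{u:\operatorname{dist}(u,F)\le\delta\}$. We write $\sigma(u)=(1+e^{-u})^{-1}$ and

$$
\rho_n=\frac{\log\log n}{\log n}.
$$

## 2. Preliminaries

Choose a reference kernel $K(d\boldsymbol w\mid\boldsymbol z)$ from which one can simulate. Given $\boldsymbol Z$, draw $\boldsymbol W'$ from $K(\cdot\mid\boldsymbol Z)$ independently of everything else. Let $Q$ be the law of $\boldsymbol X'=(\boldsymbol Z,\boldsymbol W')$.

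**Definition 1** (*Overlap*). A modulus is a continuous, nondecreasing, concave function $\Omega:[0,1]\to[0,\infty)$ with $\Omega(0)=0$. The design has overlap with modulus $\Omega$ and constant $\Gamma$ if

$$
Q(A)\le\Gamma\,\Omega(P(A))\quad\text{for all measurable }A. \tag{2}
$$

If $\boldsymbol X$ has a density with values in $[a,b]\subset(0,\infty)$ on a known compact set $\mathcal X$, take $K(\cdot\mid\boldsymbol z)$ uniform on the section $\{\boldsymbol w:(\boldsymbol z,\boldsymbol w)\in\mathcal X\}$. Then (2) holds with $\Omega(x)=x$ and $\Gamma=b/a$. Much less suffices. If the Kullback–Leibler divergence $\mathrm{KL}(Q\|P)$ is finite, the data processing inequality gives (2) with $\Omega(x)=1/\log(e^2/x)$ and $\Gamma=\mathrm{KL}(Q\|P)+3$. This covers every nondegenerate Gaussian design, with $K$ standard normal. In particular, $K$ need not be close to the true conditional law of $\boldsymbol W$.

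Since (2) implies $Q\ll P$, the following quantities are well defined:

$$
D=f_0(\boldsymbol X)-f_0(\boldsymbol X'),\qquad \Delta=\operatorname{ess\,sup}|D|,\qquad \theta^2=\mathbb E\operatorname{Var}[f_0(\boldsymbol X)\mid\boldsymbol Z].
$$

Here $\Delta$ is the largest effect of resampling $\boldsymbol W$, and $\theta^2$ is the increase in prediction error caused by omitting $\boldsymbol W$. Conditional independence of $\boldsymbol W$ and $\boldsymbol W'$ gives $\theta^2\le\mathbb ED^2\le\Delta^2$. Together with $Q\ll P$, this shows that $H_0$ holds if and only if $\Delta=0$.

We call an estimator $\hat f_n$ *consistent* if $\int\min(1,|\hat f_n-f_0|)\,dP\to0$ in probability. Our main example uses the sieve of Shen et al. (2021),

$$
\mathcal F_n=\Big\{\alpha_0+\sum_{j=1}^{r_n}\alpha_j\sigma(\boldsymbol\gamma_j^T\boldsymbol x+\gamma_{0,j}):\ \sum_{j=0}^{r_n}|\alpha_j|\le V_n,\ \max_j\sum_{i=0}^d|\gamma_{i,j}|\le M_n\Big\}.
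$$

The sieve estimator minimizes the mean squared error of $n$ observations over $\mathcal F_n$, to within $1/n$. The next result is standard; compare Lugosi and Zeger (1995).

**Proposition 1.** *Assume (C1), (C2), $\mathbb E\epsilon=0$, $\mathbb E\epsilon^2\le s^2$ and $V_n\ge B$. For any $r_n$ and $M_n$, including the unrestricted case,*

$$
\mathbb E\sup_{f\in\mathcal F_n}\Big|\frac1n\sum_{i=1}^n\big[(Y_i-f(\boldsymbol X_i))^2-\epsilon_i^2\big]-\|f-f_0\|_{L_2(P)}^2\Big|\le\frac{C_dV_n(V_n+s)}{\sqrt n}. \tag{3}
$$

*Hence the sieve estimator is consistent if $r_n,V_n,M_n\to\infty$ and $V_n^4=o(n)$.*

## 3. Main results

For $\delta\ge0$, let $\mathcal K_\delta$ be the set of pairs $(\nu,\nu')$ of probability laws on $[-2B,2B]$ such that

$$
\nu'(F)\le\Gamma\,\Omega\big(\nu(F^\delta)\big)\quad\text{for all closed }F\subset\mathbb R.
$$

When $\Omega(x)=x$ and $\delta=0$, this simply says $\nu'\le\Gamma\nu$. For complex functions $h$, put

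$$
\|h\|^2=\frac B2\int_{-1/B}^{1/B}|h(t)|^2\,dt .
$$

The following lemma makes the argument about endpoints precise.

**Lemma 2.** *Let $\epsilon$ have any distribution. If $0\le\delta<\Delta$, then*

$$
\inf_{(\nu,\nu')\in\mathcal K_\delta}\big\|\varphi_\epsilon(\varphi_D\varphi_\nu-\varphi_{\nu'})\big\|>0 .
$$

The test is constructed in four steps.

**Step 1.** Compute an estimator $\hat f_n$ from observations $n+1,\dots,2n$, using all covariates. Let $\tilde f_n$ be its truncation to $[-B,B]$.

**Step 2.** For $i=1,\dots,n$, draw $\boldsymbol W_i'$ from $K(\cdot\mid\boldsymbol Z_i)$ and form the residuals

$$
R_i=Y_i-\tilde f_n(\boldsymbol Z_i,\boldsymbol W_i),\qquad R_i'=Y_i-\tilde f_n(\boldsymbol Z_i,\boldsymbol W_i').
$$

Let $\hat\varphi$ and $\hat\varphi'$ be their empirical characteristic functions.

**Step 3.** With the convention $\inf\emptyset=\infty$, compute

$$
S_n(\nu,\nu')=\|\hat\varphi'\varphi_\nu-\hat\varphi\,\varphi_{\nu'}\|,\qquad T_n(\delta)=\inf_{(\nu,\nu')\in\mathcal K_\delta}S_n(\nu,\nu').
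$$

This is a convex program over two laws on an interval, whatever the dimension of $\boldsymbol X$.

**Step 4.** Reject $H_0$ if

$$
T_n(0)>c_n(\alpha):=\frac{2+\sqrt{8\log(1/\alpha)}}{\sqrt n}.
$$

Report $\hat\Delta_n=\inf\{\delta\ge0:T_n(\delta)\le c_n(\alpha)\}$ as a lower confidence bound for $\Delta$.

**Theorem 3.** *Assume (C1)–(C3), with the $B$, $\Gamma$ and $\Omega$ used in Steps 1–4.*

*(i) For every $n$, every estimator and every error distribution, the type I error is at most $\alpha$, and $\mathbb P(\hat\Delta_n\le\Delta)\ge1-\alpha$.*

*(ii) Suppose that $\hat f_n$ is consistent and $H_0$ is false. Then the rejection probability tends to one, and $\mathbb P(\hat\Delta_n\ge\delta)\to1$ for every $\delta<\Delta$. This remains true for levels $\alpha_n$ with $\log(1/\alpha_n)=o(n)$.*

**Remark 1.** Theorem 3 holds for covariates in arbitrary standard Borel spaces, and it requires no moments of $\epsilon$. Part (i) uses no covering numbers and does not require training to reach a minimum. It therefore applies to the convolutional and LSTM networks that Shen et al. (2021) left for future work. For part (ii), such networks need only be consistent.

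We next remove the need to know $B$ and $\Gamma$. Fix a modulus $\Omega$ and integers $L_n\to\infty$ with $L_n\le\log n$. Let $\psi_{n,\ell}$ be the test above with $B=\Gamma=\ell$ and $\alpha=n^{-2}$, and put

$$
\hat I_n=\frac1n\sum_{i=1}^n\min\big\{1,|\hat f_n(\boldsymbol X_i)-\hat f_n(\boldsymbol X_i')|\big\}.
$$

The test $\psi_n^*$ rejects if $\psi_{n,\ell}$ rejects for some integer $\ell$ with

$$
\min(L_n,1/\hat I_n)\le\ell\le L_n .
$$

Thus a smaller apparent effect must withstand a stronger possible confounder.

**Theorem 4.** *Assume (C1)–(C3) with the chosen modulus and with unknown finite $B$ and $\Gamma$. If $\hat f_n$ is consistent, the rejection probability of $\psi_n^*$ tends to zero when $H_0$ is true and to one when it is false.*

Combining this with Proposition 1 answers the question of Shen et al. (2021) for designs with bounded densities.

**Corollary 5.** *Let $\boldsymbol X$ have a density that is bounded above and away from zero on a known compact set $\mathcal X$. Let $\epsilon$ be independent of $\boldsymbol X$, with mean zero and finite variance. Use the uniform kernel on the sections of $\mathcal X$, the modulus $\Omega(x)=x$, and a sieve with $r_n,V_n,M_n\to\infty$ and $V_n^4=o(n)$. Then, for every continuous $f_0$, the probability that $\psi_n^*$ decides (1) incorrectly tends to zero.*

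The restriction $V_n^4=o(n)$ follows from the growth condition in Theorem 4 of Shen et al. (2021). Their approximation condition is no longer present.

We now determine how small an effect can be detected. Only the alternatives are assumed to be learnable at a rate.

**Theorem 6.** *Let $\Omega(x)=x$, and fix $B>0$, $\Gamma\ge2$ and $\alpha\in(0,1)$.*

*(i) Let $\mathcal A$ be a class of distributions satisfying (C1)–(C3) and $\operatorname{Var}\epsilon\le s^2<\infty$. Suppose that $\sup_{\mathcal A}\mathbb E\|\hat f_n-f_0\|_{L_1(P)}=O(n^{-a})$ for some $a>0$. Then the power of the test in Steps 1–4 tends to one uniformly over the members of $\mathcal A$ with*

$$
\theta\ge400\,B\log\Gamma\cdot\rho_n .
$$

*The same holds for $\psi_n^*$ over the members with $\theta\ge400L_n\log L_n\cdot\rho_n$.*

*(ii) Let $\mathcal X=[0,1]^d$, $1\le p<d$, and let $K$ be uniform. Consider any tests with level $\alpha$ over the null models that satisfy (C1)–(C3) and have continuous $g$, a continuous positive design density, and normal errors of unknown variance. There are alternatives $f_0(\boldsymbol x)=\delta_n\sigma(w_1)$, with $\delta_n\to0$, uniform design, standard normal errors and*

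$$
\theta\ge B\log\Gamma\cdot\rho_n/250,
$$

*against which the power is at most $\alpha+o(1)$.*

**Remark 2.** Take as alternatives all sigmoid networks on the cube with $\sum_j|\alpha_j|\le B$, with centered errors of variance at most $s^2$, where $s\ge1$. By (3), least squares over these networks satisfies the hypothesis of (i) with $a=1/4$. The minimax separation for this class therefore has order $B\log\Gamma\cdot\rho_n$, with asymptotic constants that do not depend on the dimension.

## 4. Sharpness of the conditions

Throughout this section, $\mathcal X=[0,1]^d$ and $1\le p<d$. Let $\mathcal G$ be the space of null models $(g,q,v)$, where $g$ is continuous, $q$ is a continuous positive design density, and $\epsilon\sim\mathcal N(0,v)$ with $v>0$. We use the sup-norm for $g$ and $q$. Then $\mathcal G$ is an open subset of a complete metric space. A subset is *residual* if its complement is a countable union of nowhere dense sets. By Baire's theorem, residual sets are dense.

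One might hope to escape Theorem 6(ii) by requiring asymptotic validity only at each fixed null. This is not possible.

**Theorem 7.** *Let $0\le\delta_n=o(\rho_n)$. Suppose that, for every $(g,q,v)$ in a dense subset of $\mathcal G$, the tests $\psi_n$ have power tending to one against the regression function $g(\boldsymbol z)+\delta_n\sigma(w_1)$, with design density $q$ and $\mathcal N(0,v)$ errors. Then*

$$
\limsup_{n\to\infty}\mathbb P(\psi_n\text{ rejects})=1
$$

*at every null model in a residual subset of $\mathcal G$.*

The threshold is sharp. Suppose that $\delta_n\le1$ and $\delta_n/\rho_n\to\infty$. Take the sieve estimator with $V_n=n^{1/5}$ and $r_n,M_n\to\infty$, and let $L_n$ grow slowly enough. By (3) and Theorem 6(i), $\psi_n^*$ detects these alternatives whenever $g$ is a finite network. By Corollary 5, its type I error tends to zero everywhere on $\mathcal G$.

**Corollary 8.** *If $r_n,V_n,M_n\to\infty$ and $V_n^2=o(\sqrt n/\log^2n)$, the type I error of the test of Shen et al. (2021) has upper limit one on a residual subset of $\mathcal G$.*

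Thus the approximation condition in their theorem cannot be omitted for their statistic. Our last result treats (C3), (C2) and (C1) in turn.

**Theorem 9.** *Let $\alpha<1$. In none of the following models is there a sequence of tests whose rejection probability has upper limit at most $\alpha$ at every null and tends to one at every alternative.*

*(a) The function $f_0$ is continuous, the errors are standard normal and independent of $\boldsymbol X$, and the design density is only assumed to be positive almost everywhere.*

*(b) The function $f_0$ is continuous, the design density is continuous and positive, and $Y$ is Bernoulli with conditional mean $f_0(\boldsymbol X)$.*

*(c) The design density is continuous and positive, the errors are independent of $\boldsymbol X$ with mean zero and all moments finite, and $f_0$ is only assumed to be square integrable.*

Each design in (a) satisfies (2) with uniform $K$, $\Gamma=1$ and its own modulus $\Omega(x)=\inf_{t>0}\{tx+\int(dQ/dP-t)_+\,dP\}$. So, for centered errors of finite variance, Theorem 4 provides a test for each modulus, while no test works for all moduli at once. Part (b) is a pointwise hardness statement for conditional independence, the subject of Sutherland (2026). We include it because it isolates the role of (C2).

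## 5. Conclusion

For bounded regression with independent errors and overlap, consistency of a neural network is enough to yield a valid and consistent significance test. Smoothness affects how small an effect can be detected, but it is not needed for testability. Under bounded density ratios, the detectable effects have order $\log\log n/\log n$, and tests with uniformly better local power fail at a generic continuous null.

These results describe what is possible in principle. The optimal rate is slow, our constants are not optimized, and we make no claim about power at practical sample sizes. It would be of interest to find the exact constant in Theorem 6, the optimal rates for other moduli, and the error distributions that permit faster detection.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

The expression inside the absolute value in (3) equals

$$
(P_n-P)(f-f_0)^2-\frac2n\sum_{i=1}^n\epsilon_i(f-f_0)(\boldsymbol X_i),
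$$

where $P_n$ is the empirical measure. The single sigmoid units, together with the constant 1, form a bounded VC-subgraph class, and $\mathcal F_n$ lies in $V_n$ times its absolutely convex hull. The uniform entropy maximal inequality bounds the expected supremum of the second term by $C_dV_ns/\sqrt n$; see Lemmas 2.6.15 and 2.6.18 and Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). After symmetrization and contraction, the same inequality bounds the first term by $C_dV_n^2/\sqrt n$. This proves (3). It follows that

$$
\mathbb E\|\hat f_n-f_0\|_{L_2(P)}^2\le\inf_{f\in\mathcal F_n}\|f-f_0\|_{L_2(P)}^2+\frac{2C_dV_n(V_n+s)}{\sqrt n}+\frac1n .
$$

Finite sigmoid networks are dense in $L_2(P)$ (Hornik, 1991), so the right side tends to zero. ∎

### A.2. Proof of Lemma 2

We first show that $\mathcal K_\delta$ is weakly closed, and hence compact. Let $(\nu_j,\nu_j')\in\mathcal K_\delta$ converge weakly to $(\nu,\nu')$. For closed $F$ and $\eta>0$, the portmanteau theorem gives

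$$
\nu'(F)\le\liminf_j\nu_j'(F^\eta)\le\Gamma\Omega\Big(\limsup_j\nu_j(F^{\delta+\eta})\Big)\le\Gamma\Omega\big(\nu(F^{\delta+\eta})\big).
$$

Letting $\eta\downarrow0$ proves the claim.

The norm in the lemma is weakly continuous in $(\nu,\nu')$. If its infimum were zero, it would therefore vanish at some $(\nu,\nu')\in\mathcal K_\delta$. Since $\varphi_\epsilon$ is nonzero near the origin, $\varphi_{\nu'}=\varphi_D\varphi_\nu$ on an interval. All three laws have bounded support, so these functions are entire and the identity holds everywhere. Thus $\nu'$ is the convolution of $\nu$ with the law of $D$.

Let $u_-$ and $u_+$ be the smallest and largest points of the support of $\nu$. The corresponding points for $\nu'$ are $u_-+\operatorname{ess\,inf}D$ and $u_++\operatorname{ess\,sup}D$. On the other hand, $\Omega(0)=0$ forces $\nu'$ to be supported in $[u_--\delta,u_++\delta]$. Hence $|D|\le\delta$ almost surely, contradicting $\delta<\Delta$. ∎

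### A.3. Proof of Theorem 3

Condition on the training half. Put $u=f_0-\tilde f_n$, and let $\mu$ and $\mu'$ be the laws of

$$
U=u(\boldsymbol X),\qquad U'=f_0(\boldsymbol X)-\tilde f_n(\boldsymbol X')=u(\boldsymbol X')+D .
$$

Both are supported in $[-2B,2B]$. The residuals are $R=U+\epsilon$ and $R'=U'+\epsilon$, and $\epsilon$ is independent of $(U,U')$.

(i) For closed $F$, condition (2) gives

$$
\mu'(F)\le Q(u\in F^\Delta)\le\Gamma\Omega\big(\mu(F^\Delta)\big).
$$

Thus $(\mu,\mu')\in\mathcal K_\Delta$ and $T_n(\Delta)\le S_n(\mu,\mu')$. The latter is the norm of the average of the independent functions

$$
t\mapsto e^{\mathrm itR_i'}\varphi_\mu(t)-e^{\mathrm itR_i}\varphi_{\mu'}(t).
$$

Each has norm at most 2 and mean $\varphi_\epsilon\varphi_{\mu'}\varphi_\mu-\varphi_\epsilon\varphi_\mu\varphi_{\mu'}=0$. Hence $\mathbb ES_n(\mu,\mu')\le2/\sqrt n$. Changing one observation changes $S_n(\mu,\mu')$ by at most $4/n$, so the bounded differences inequality gives

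$$
\mathbb P\big(S_n(\mu,\mu')>2/\sqrt n+x\big)\le e^{-nx^2/8}.
$$

Therefore $\mathbb P(T_n(\Delta)>c_n(\alpha))\le\alpha$, which proves both assertions.

(ii) Define

$$
\zeta_n=\|\hat\varphi-\varphi_\epsilon\varphi_\mu\|+\|\hat\varphi'-\varphi_\epsilon\varphi_{\mu'}\|,\qquad e_n=\int|u|\,dP+\int|u|\,dQ .
$$

Then $\mathbb E\zeta_n\le2/\sqrt n$, and for all $\nu,\nu'$,

$$
\Big|S_n(\nu,\nu')-\|\varphi_\epsilon(\varphi_{\mu'}\varphi_\nu-\varphi_\mu\varphi_{\nu'})\|\Big|\le\zeta_n . \tag{4}
$$

Since $|u|\le\min(2B,|\hat f_n-f_0|)$, consistency and (2) give $e_n\to0$ in probability. Moreover,

$$
|\varphi_\mu(t)-1|+|\varphi_{\mu'}(t)-\varphi_D(t)|\le|t|e_n .
$$

So $T_n(\delta)$ is at least the infimum in Lemma 2 minus $\zeta_n+e_n/B$. For $0\le\delta<\Delta$ that infimum is positive, while $c_n(\alpha_n)\to0$. Hence $\mathbb P(T_n(\delta)>c_n(\alpha_n))\to1$. As $T_n$ is nonincreasing in $\delta$, both assertions follow. ∎

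### A.4. Proof of Theorem 4

Consistency, (2) and the conditional Chebyshev inequality give $\hat I_n\to I:=\mathbb E\min(1,|D|)$ in probability. Fix an integer $\ell_0\ge\max(B,\Gamma)$. Theorem 3 applies to $\psi_{n,\ell}$ for every $\ell\ge\ell_0$.

Under $H_0$ we have $I=0$, so

$$
\mathbb P(\psi_n^*\text{ rejects})\le\mathbb P\big(\min(L_n,1/\hat I_n)<\ell_0\big)+L_nn^{-2}\to0 .
$$

Otherwise $I>0$. Fix an integer $\ell>\max(\ell_0,1/I)$. With probability tending to one, this $\ell$ is in the range used by $\psi_n^*$, and $\psi_{n,\ell}$ rejects by Theorem 3(ii). ∎

### A.5. Proof of Theorem 6(i)

We need a quantitative form of the analytic continuation used in Lemma 2.

**Lemma 10.** *Let $\mu,\mu',\nu,\nu'$ be laws on $[-2B,2B]$, and let $0<\tau\le1/B$. Suppose that $G=\varphi_{\mu'}\varphi_\nu-\varphi_\mu\varphi_{\nu'}$ has root mean square at most $\eta$ on $[-\tau,\tau]$. For every integer $k\ge40$ and $\lambda=\pm k/(40B)$,*

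$$
\Big|\frac{M_{\mu'}(\lambda)}{M_\mu(\lambda)}-\frac{M_{\nu'}(\lambda)}{M_\nu(\lambda)}\Big|\le k\Big(\frac k{4B\tau}\Big)^k\eta+4ke^{-k/10}.
$$

*Proof.* By scaling, assume $4B=1$. Then $|\lambda|=k/10\ge4\ge\tau$, and $G$ is the Fourier transform of a signed measure on $[-1,1]$ of total variation at most 2. Let $\Pi$ be the Taylor polynomial of $G$ of degree $k-1$ at zero. Then

$$
\sup_{[-\tau,\tau]}|G-\Pi|\le\frac{2\tau^k}{k!},\qquad|(G-\Pi)(-\mathrm i\lambda)|\le\frac{2|\lambda|^ke^{|\lambda|}}{k!}.
$$

The Legendre polynomials satisfy $|\mathrm P_j(x)|\le(|x|+|x^2-1|^{1/2})^j\le(3|x|)^j$ for complex $|x|\ge1$, by Laplace's integral formula. Expand $\Pi(\tau x)$ in the polynomials $\sqrt{2j+1}\,\mathrm P_j(x)$, which are orthonormal for the uniform law on $[-1,1]$. Since $\sum_{j<k}(2j+1)=k^2$, the Cauchy–Schwarz inequality gives

$$
|\Pi(-\mathrm i\lambda)|\le k\Big(\frac{3|\lambda|}\tau\Big)^k\Big(\eta+\frac{2\tau^k}{k!}\Big).
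$$

The quantity to be bounded is $|G(-\mathrm i\lambda)|/(M_\mu(\lambda)M_\nu(\lambda))$, and the denominator is at least $e^{-|\lambda|}$. Using $k!\ge(k/e)^k$, we obtain the bound

$$
k\Big(\frac{0.3e^{0.1}k}{\tau}\Big)^k\eta+2k(0.3e^{1.1})^k+2(0.1e^{1.2})^k .
$$

Both $0.3e^{1.1}$ and $0.1e^{1.2}$ are less than $e^{-0.1}$, and $0.3e^{0.1}<1$. ∎

We now prove the theorem, keeping the notation of Section A.3. By (2), $e_n\le(1+\Gamma)\|\hat f_n-f_0\|_{L_1(P)}$. By Markov's inequality, the event

$$
\zeta_n\le n^{-0.45},\qquad e_n\le n^{-a/2}
$$

has probability tending to one uniformly over $\mathcal A$. We show that, for large $n$, the test rejects on this event.

Suppose that it does not. Then some pair with $\nu'\le\Gamma\nu$ has $S_n(\nu,\nu')\le c_n(\alpha)$. Put $\tau=\min(1/B,1/s)$. On $[-\tau,\tau]$ we have $|\varphi_\epsilon(t)|\ge1-s^2t^2/2\ge1/2$. By (4), Lemma 10 applies with $\eta=n^{-2/5}$ for large $n$.

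Take $k=\lfloor1/(3\rho_n)\rfloor$ and $\lambda=k/(40B)$. Since $k^k\le n^{1/3}$ and $k=o(\log n)$, the bound in Lemma 10 tends to zero. As $M_{\nu'}\le\Gamma M_\nu$, we get

$$
M_{\mu'}(\pm\lambda)\le(\Gamma+o(1))M_\mu(\pm\lambda).
$$

Also,

$$
|M_\mu(\pm\lambda)-1|+|M_{\mu'}(\pm\lambda)-M_D(\pm\lambda)|\le\lambda e^{2B\lambda}e_n\le n^{-a/2+o(1)} .
$$

Consequently $\mathbb E\cosh(\lambda D)\le\Gamma+o(1)$.

On the other hand, $x\mapsto\cosh\sqrt x$ is convex and increasing, and $\mathbb ED^2\ge\theta^2$. For large $n$ we have $\lambda\theta\ge10k\rho_n\log\Gamma\ge3\log\Gamma$. Hence

$$
\mathbb E\cosh(\lambda D)\ge\cosh(\lambda\theta)\ge\Gamma^3/2\ge\Gamma+2,
$$

a contradiction.

The argument is unchanged if the test uses $L_n\le\log n$ in place of $B$ and $\Gamma$, and $\alpha=n^{-2}$. Indeed, $c_n(n^{-2})=O(\sqrt{\log n/n})$, the product $B\tau$ stays bounded away from zero, and $L_nn^{-a/2+o(1)}\to0$. Since $\psi_n^*$ rejects whenever $\psi_{n,L_n}$ does, the last assertion follows. ∎

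### A.6. Mixtures of null models

Let $h(y\mid t)$ be the density of the response when the regression value is $t$, either normal with a fixed variance or Bernoulli. Write $\mathsf P_{g,q}$ for the null law with density $q(\boldsymbol x)h(y\mid g(\boldsymbol z))$.

For $N\ge3$, let $\chi_1,\dots,\chi_N$ be a continuous nonnegative partition of unity on $[0,1]$ such that $\chi_c=1$ on

$$
J_c=[(c-1)/N+N^{-2},\ c/N-N^{-2}]
$$

and $\chi_c$ is supported in an interval of length at most $2/N$.

**Lemma 11.** *Let $q$ be a density on the cube. Let $g_\xi(\boldsymbol z)$ and $q_\xi(\boldsymbol x)$ depend measurably on a random label $\xi$, with $0<q_\xi\le Cq$ and $\mathbb Eq_\xi=q$ almost everywhere. Let $\mathsf H$ be the law with density $\mathbb E[q_\xi(\boldsymbol x)h(y\mid g_\xi(\boldsymbol z))]$. For independent copies $\xi_1,\dots,\xi_N$ of $\xi$, put*

$$
g^N=\sum_c\chi_c(z_1)g_{\xi_c},\qquad q^N=\frac1{A_N}\sum_c\chi_c(z_1)q_{\xi_c},
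$$

*where $A_N$ makes $q^N$ a density. As $N\to\infty$, $A_N\to1$ in probability, and for each fixed $n$,*

$$
\mathbb E\,\mathsf P_{g^N,q^N}^{\otimes2n}\to\mathsf H^{\otimes2n}\quad\text{in total variation}.
$$

*Proof.* We have $\mathbb EA_N=1$, $A_N\le C$ and $\operatorname{Var}A_N\le C^2\max_c\int\chi_cq\to0$. Thus $\mathbb E|A_N^{2n}-1|\to0$. So the mixture differs by $o(1)$ in total variation from the measure $\mathbb E[A_N^{2n}\mathsf P_{g^N,q^N}^{\otimes2n}]$.

Consider the event that the first coordinates of $\boldsymbol Z_1,\dots,\boldsymbol Z_{2n}$ fall in $2n$ distinct intervals $J_c$. By independence of the labels, the last measure agrees with $\mathsf H^{\otimes2n}$ on this event. The event has $\mathsf H^{\otimes2n}$-probability tending to one. Since the mixture and $\mathsf H^{\otimes2n}$ are both probability measures, the conclusion follows. ∎

**Lemma 12.** *Fix $(g,q,v)\in\mathcal G$ and $b>0$. Let $0\le\delta_n=O(\rho_n)$ and $\gamma_n=12\delta_n/(b\rho_n)$. For large $n$, there are random null models $(g_n,q_n,v_n)\in\mathcal G$ such that $v_n\to v$ deterministically, $|g_n-g|\le b$, and*

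$$
\Big|\log\frac{q_n}q(\boldsymbol z,\boldsymbol w)\Big|\le\gamma_n+o(1),\qquad\Big|\log\frac{q_n}q(\boldsymbol z,\boldsymbol w)-\log\frac{q_n}q(\boldsymbol z,\boldsymbol w')\Big|\le\gamma_n+o(1), \tag{5}
$$

*with deterministic, uniform $o(1)$ terms. The mixture law of the $2n$ observations is within $o(1)$ in total variation of their law under the regression function $g+\delta_n\sigma(w_1)$, design density $q$ and $\mathcal N(0,v)$ errors.*

*Proof.* Put $m=\lceil3/\rho_n\rceil$, $\tau=b/(2\sqrt m)$ and $v_n=v-\tau^2$. Let $\mathrm{He}_j$ be the Hermite polynomials for the standard normal law. We use two classical facts. The zeros of $\mathrm{He}_m$ lie in $[-2\sqrt m,2\sqrt m]$. Also, for a standard normal variable $G$,

$$
|\mathrm{He}_j(y)|=|\mathbb E(y+\mathrm iG)^j|\le(|y|+\sqrt j)^j .
$$

*Construction of the label.* Let $\xi$ follow the $m$-point Gauss quadrature rule for $\mathcal N(0,\tau^2)$. Then $|\xi|\le b$, and $\xi$ has the same moments as $\tau G$ up to order $2m-1$. For $0\le t\le\delta_n$, put

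$$
\Lambda_t(x)=\sum_{j<m}\frac{(t/\tau)^j}{j!}\mathrm{He}_j(x/\tau).
$$

The full series is $\exp\{tx/\tau^2-t^2/(2\tau^2)\}$, the density of $\mathcal N(t,\tau^2)$ relative to $\mathcal N(0,\tau^2)$. By exactness of the quadrature and orthogonality,

$$
\mathbb E[\xi^j\Lambda_t(\xi)]=\mathbb E(t+\tau G)^j,\qquad0\le j<m. \tag{6}
$$

We have $t/\tau\le a_0/\sqrt m$ for a constant $a_0$. For $|x|\le b$ and $j\ge m$, the $j$th term of the series is at most

$$
(a_0/\sqrt m)^j(3\sqrt j)^j(e/j)^j\le(3ea_0/m)^j
$$

in absolute value. The omitted tail is therefore $o(1)$. Since $\delta_nb/\tau^2=4m\delta_n/b=\gamma_n+o(1)$ is bounded, we obtain

$$
\Lambda_t(x)=\exp\{tx/\tau^2+o(1)\} \tag{7}
$$

uniformly for $|x|\le b$ and $0\le t\le\delta_n$. By (6) with $j=0$, weighting the law of $\xi$ by $\Lambda_t$ gives a probability law $\nu_t$ on $[-b,b]$.

*Comparison with a normal shift.* Compare $\nu_t*\mathcal N(0,v_n)$ with $\mathcal N(t,v)=\mathcal N(t,\tau^2)*\mathcal N(0,v_n)$. Let $d_j$ be the difference between the $j$th moments of $\nu_t$ and $\mathcal N(t,\tau^2)$. Expand both densities relative to $\mathcal N(0,v_n)$ in Hermite polynomials. By the Cauchy–Schwarz inequality, their squared $L_1$ distance is at most $\sum_jd_j^2/(j!\,v_n^j)$.

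By (6), $d_j=0$ for $j<m$. For $j\ge m$ and large $n$,

$$
|d_j|\le b^j+(b+\tau\sqrt j)^j\le2\big(2b\sqrt{j/m}\big)^j .
$$

The squared distance is thus at most

$$
4\sum_{j\ge m}\Big(\frac{4eb^2}{mv_n}\Big)^j=n^{-3+o(1)}. \tag{8}
$$

*Construction of the null models.* Apply Lemma 11 with error variance $v_n$ and

$$
g_\xi=g+\xi,\qquad q_\xi(\boldsymbol x)=q(\boldsymbol x)\Lambda_{\delta_n\sigma(w_1)}(\xi).
$$

Under $\mathsf H$, the design density is $q$, and $Y-g(\boldsymbol Z)$ has conditional law $\nu_{\delta_n\sigma(W_1)}*\mathcal N(0,v_n)$. By (8), $\mathsf H^{\otimes2n}$ is within $n^{-1/2+o(1)}$ of the required alternative.

Choose $N=N(n)$ so large that the total variation error in Lemma 11 and $\mathbb P(|A_N-1|>1/n)$ are both at most $1/n$. Let $(g_n,q_n)$ be $(g^N,q^N)$ conditioned on $|A_N-1|\le1/n$. This changes the mixture by $o(1)$. By (7), each $q_\xi$ satisfies (5), and both bounds are preserved by convex combinations whose weights depend only on $\boldsymbol z$. The same is true of $|g_\xi-g|\le b$. ∎

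### A.7. Proofs of Theorem 6(ii), Theorem 7 and Corollary 8

*Theorem 6(ii).* Apply Lemma 12 with $g=0$, $q=1$, $v=1$, $b=B$ and $\delta_n=B\log\Gamma\cdot\rho_n/13$. Then $\gamma_n=\frac{12}{13}\log\Gamma$. For large $n$, (5) gives $q_n(\boldsymbol z,\boldsymbol w)\le\Gamma q_n(\boldsymbol z,\boldsymbol w')$ for all $\boldsymbol z,\boldsymbol w,\boldsymbol w'$. The conditional density of $\boldsymbol W$ is therefore at least $1/\Gamma$, which is (2).

So every model in the mixture belongs to the stated null class, and the power is at most $\alpha+o(1)$. Finally,

$$
\theta=\delta_n\sqrt{\operatorname{Var}\sigma(W_1)}\ge\frac{\delta_n\sigma'(1)}{\sqrt{12}}\ge\frac{B\log\Gamma\cdot\rho_n}{250}.\qquad∎
$$

*Theorem 7.* For $j\ge1$, let

$$
\mathcal C_j=\{\text{null models at which }\mathbb P(\psi_n\text{ rejects})\le1-1/j\text{ for all }n\ge j\}. \tag{9}
$$

For each $n$, the law of the sample is continuous on $\mathcal G$ in total variation, so $\mathcal C_j$ is closed. Suppose that it has nonempty interior. The interior then contains a point $(g,q,v)$ of the given dense subset.

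Apply Lemma 12 at this point with $b$ small. Since $\gamma_n\to0$, all models in the mixture lie in $\mathcal C_j$ for large $n$. The power against $g+\delta_n\sigma(w_1)$ is then at most $1-1/j+o(1)$, a contradiction. Thus each $\mathcal C_j$ is nowhere dense. Outside $\bigcup_j\mathcal C_j$, the upper limit of the rejection probability is one. ∎

*Corollary 8.* The statistic of Shen et al. (2021) is a constant multiple of $\sqrt{n/\hat\kappa_n}$ times the difference between the reduced and full training errors. These are computed on separate halves of the sample, and $\hat\kappa_n$ is the sample variance of the squared residuals of the reduced fit.

Take $\delta_n=1/\log n$, and let $g$ be a finite sigmoid network. Such $g$ are dense in the sup-norm (Hornik, 1991). For large $n$, the function $g+\delta_n\sigma(w_1)$ belongs to the full sieve, so the full training error is at most $v+O_p(n^{-1/2})$.

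Every function of $\boldsymbol z$ has squared $L_2(P)$ distance at least $c\delta_n^2$ from this function, where $c=\mathbb E\operatorname{Var}[\sigma(W_1)\mid\boldsymbol Z]>0$. By (3), the reduced training error is at least $v+(c-o_p(1))\delta_n^2$. Also $\hat\kappa_n=O_p(V_n^4)$. Since $\sqrt n\,\delta_n^2/V_n^2\to\infty$, the statistic tends to infinity in probability, and Theorem 7 applies. ∎

### A.8. Proof of Theorem 9

Suppose that such tests exist. In each case we specify a completely metrizable space of null models $(g,q)$ on which the sample law is continuous in total variation. The closed sets (9) cover this space. By Baire's theorem, some $\mathcal C_j$ contains a ball, say of radius $r$ about $(g,q)$.

It then suffices to find one alternative $\mathsf P_*$ such that, for every $n$, $\mathsf P_*^{\otimes2n}$ is a total variation limit of mixtures over this ball. The power at $\mathsf P_*$ is then at most $1-1/j$ for all $n\ge j$, which is a contradiction.

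(a) Use continuous $g$ with the sup-norm, and almost everywhere positive densities $q$ with the $L_1$ norm. For each integer $k$, the condition $\operatorname{vol}\{q=0\}<1/k$ is open among densities, because

$$
\operatorname{vol}\{\tilde q=0\}\le\operatorname{vol}\{q\le\eta\}+\|\tilde q-q\|_1/\eta .
$$

The positive densities thus form a $G_\delta$ subset of a complete space, and they are completely metrizable.

Choose a small closed cube $A$ of $\boldsymbol z$-values with $P(\boldsymbol Z\in A)<r/8$. Choose a nonzero continuous function $\beta$ supported in $A$, with $0\le\beta\le r/4$. Let $\mathsf P_*$ have design density $q$ and regression function $g(\boldsymbol z)+\beta(\boldsymbol z)w_1$.

For an integer $L$, let $\xi$ be uniform on $\{1,\dots,L\}$ and put $g_\xi=g+\beta\xi/L$. Put $q_\xi=q$ for $\boldsymbol z\notin A$, and

$$
q_\xi=q\cdot\Big(\frac1L+(L-1)\mathbf 1\Big\{\frac{\xi-1}L<w_1\le\frac\xi L\Big\}\Big)\quad\text{for }\boldsymbol z\in A .
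$$

Lemma 11 applies. Under $\mathsf H$, given $\boldsymbol x$ with $\boldsymbol z\in A$, the label satisfies $|\xi/L-w_1|\le1/L$ with probability at least $1-1/L$. Hence $\mathsf H\to\mathsf P_*$ in total variation as $L\to\infty$. Moreover,

$$
|g^N-g|\le r/4,\qquad\|q^N-q\|_1\le2P(\boldsymbol Z\in A)+2|A_N-1| .
$$

So $(g^N,q^N)$ lies in the ball with probability tending to one. Let $N\to\infty$, and then $L\to\infty$.

(b) Use continuous $g$ with values in $(0,1)$ and continuous positive densities $q$, both with the sup-norm. Let $\xi=\pm1$ with equal probabilities, and for small $\eta>0$ put

$$
g_\xi=g+\eta\xi,\qquad q_\xi=q\cdot(1+\eta\xi w_1).
$$

In Lemma 11, $\mathsf H$ is the Bernoulli model with design density $q$ and regression function $g+\eta^2w_1$, which is an alternative. For small $\eta$, the pair $(g^N,q^N)$ lies in the ball with probability tending to one. Take $\mathsf P_*=\mathsf H$.

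(c) Use $g$ in $L_2$, continuous positive densities $q$ with the sup-norm, and standard normal errors. Let $\xi$ have the Laplace density $\omega(u)=e^{-|u|/\eta}/(2\eta)$, and put

$$
g_\xi=g+\xi,\qquad q_\xi=q\cdot\frac{\omega(\xi-\eta^2w_1)}{\omega(\xi)} .
$$

Then $e^{-\eta}q\le q_\xi\le e^\eta q$ and $\mathbb Eq_\xi=q$. Under $\mathsf H$, the design density is $q$ and the regression function is $g+\eta^2w_1$. The error is the sum of independent standard normal and Laplace variables, and it is independent of $\boldsymbol X$. Thus $\mathsf H$ is an alternative in model (c). By convexity and the law of large numbers,

$$
\|g^N-g\|_2^2\le\frac2N\sum_{c=1}^N\xi_c^2\to4\eta^2 .
$$

For small $\eta$, the pair $(g^N,q^N)$ again lies in the ball with probability tending to one. Take $\mathsf P_*=\mathsf H$. ∎

## References

Berrett, T.B., Wang, Y., Barber, R.F., Samworth, R.J., 2020. The conditional permutation test for independence while controlling for confounders. J. R. Stat. Soc. Ser. B 82, 175–197.

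Breiman, L., 2001. Random forests. Mach. Learn. 45, 5–32.

Candès, E., Fan, Y., Janson, L., Lv, J., 2018. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. J. R. Stat. Soc. Ser. B 80, 551–577.

Dai, B., Shen, X., Pan, W., 2024. Significance tests of feature relevance for a black-box learner. IEEE Trans. Neural Netw. Learn. Syst. 35, 1898–1911.

Dembo, A., Peres, Y., 1994. A topological criterion for hypothesis testing. Ann. Statist. 22, 106–117.

Horel, E., Giesecke, K., 2020. Significance tests for neural networks. J. Mach. Learn. Res. 21 (227), 1–29.

Hornik, K., 1991. Approximation capabilities of multilayer feedforward networks. Neural Netw. 4, 251–257.

Howard, S.R., Pimentel, S.D., 2021. The uniform general signed rank test and its design sensitivity. Biometrika 108, 381–396.

Kim, I., Neykov, M., Balakrishnan, S., Wasserman, L., 2022. Local permutation tests for conditional independence. Ann. Statist. 50, 3388–3414.

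Lugosi, G., Zeger, K., 1995. Nonparametric estimation via empirical risk minimization. IEEE Trans. Inform. Theory 41, 677–687.

Lundborg, A.R., Kim, I., Shah, R.D., Samworth, R.J., 2024. The projected covariance measure for assumption-lean variable significance testing. Ann. Statist. 52, 2851–2878.

Neykov, M., Balakrishnan, S., Wasserman, L., 2021. Minimax optimal conditional independence testing. Ann. Statist. 49, 2151–2177.

Ritov, Y., Bickel, P.J., 1990. Achieving information bounds in non and semiparametric models. Ann. Statist. 18, 925–938.

Robins, J.M., Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat. Med. 16, 285–319.

Rosenbaum, P.R., 2010. Design sensitivity and efficiency in observational studies. J. Amer. Statist. Assoc. 105, 692–702.

Shah, R.D., Peters, J., 2020. The hardness of conditional independence testing and the generalised covariance measure. Ann. Statist. 48, 1514–1538.

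Shen, X., Jiang, C., Sakhanenko, L., Lu, Q., 2021. A goodness-of-fit test based on neural network sieve estimators. Statist. Probab. Lett. 174, 109100.

Shen, X., Jiang, C., Sakhanenko, L., Lu, Q., 2022. A sieve quasi-likelihood ratio test for neural networks with applications to genetic association studies. arXiv:2212.08255.

Sutherland, D.J., 2026. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

Williamson, B.D., Gilbert, P.B., Simon, N.R., Carone, M., 2023. A general framework for inference on algorithm-agnostic variable importance. J. Amer. Statist. Assoc. 118, 1645–1658.

Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48, 1981–2007.
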